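# Incremental Construction of Hypergraphs of Bounded Generalized Hypertree Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized hypertree width can grow when a constraint is removed. A constraint satisfaction problem (CSP) of small width that is entered one constraint at a time may therefore pass through CSPs of much larger width. We ask how much of this overshoot the best order of the constraints can avoid. For every $k\ge 2$ we construct a hypergraph of width $k$ in which deleting any one edge raises the width to at least $\lfloor 3k/2\rfloor$, and we show that this value is optimal. On the other hand, the edges of every hypergraph of width $k$ can be ordered so that all prefixes have width at most $2k-1$. Such an order is computable in polynomial time from a decomposition of width $k$. The bound is tight for $k\le 2$. For large $k$, a peak of $1.59k$ can be unavoidable, and the exact constant remains open. For fractional hypertree width, no bound in terms of the final width exists.

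## 1 Introduction

The difficulty of a CSP depends on its *hypergraph*, whose vertices are the variables and whose edges are the constraint scopes. CSPs of bounded *generalized hypertree width* (ghw) are solvable in polynomial time [1, 8], although recognizing width at most $k$ is NP-hard for each $k\ge2$ [7].

Gottlob, Lanzinger, Longo, and Okulmus [6] studied how to update a generalized hypertree decomposition (GHD) after an elementary modification of the CSP. Their modifications include inserting a constraint (AddConstr), deleting one (DelConstr), and equating variables (AddEq). One obstacle in their hardness proofs is that the width may rise and fall again along a sequence of modifications. They avoid it by working with special hypergraphs, and their notion of one class of modifications capturing another requires sequences of non-decreasing width.

This paper studies the obstacle itself. Suppose a user has to enter all binary constraints on $n$ variables and one constraint on all of them. The final CSP has width 1. If the large constraint comes last, the width first climbs to $\lceil n/2\rceil$. If it comes first, the width is always 1. *Can every CSP be entered in an order that keeps all intermediate CSPs about as easy as the final one?*

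For acyclic hypergraphs, those of width 1, the answer is yes: the running intersection orders of Beeri, Fagin, Maier, and Yannakakis [3] have acyclic prefixes. Afrati [2] studies related well-behaved subjoins of acyclic joins. The peak width of the *worst* order is the largest width of any subhypergraph. This is the ghw version of the $\beta$-hypertree width of Gottlob and Pichler [9], and the example shows that it is unbounded at width 1. For treewidth, where dynamic algorithms are available [11], the question does not arise, because deleting an edge never increases the width. We know of no earlier result on the *best* order for $\mathrm{ghw}\ge 2$.

The natural attempt is to insert the edges along a GHD. It runs into a circularity. A bag may be covered by edges that lie in distant bags, and inserting those edges may require the covers of the distant bags first. We show that this circularity has a real cost, and that the cost is less than a factor of two. Our contributions are the following.

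- **Overshoot is unavoidable.** For each $k\ge2$, some hypergraph of width $k$ has width at least $\lfloor 3k/2\rfloor$ after the deletion of any one edge (Theorem 3.5). Every hypergraph of width $k$ has an edge whose deletion leaves width at most $\lfloor 3k/2\rfloor$ (Theorem 4.5), so this is exact.
- **Overshoot is bounded.** From a GHD of width $k$ we compute, in polynomial time, an order of the edges and GHDs of width at most $2k-1$ for all its prefixes (Theorem 4.8). This is optimal for $k\le2$.
- **The last step is not the worst.** For all large $k$, some hypergraph of width $k$ has a prefix of width more than $1.59k$ in every order (Theorem 3.6).
- **Other settings.** We give linear bounds for inserting constraints into a non-empty CSP and for imposing equalities. No bound in terms of the initial and final widths exists for batches that mix insertions with deletions, or for fractional hypertree width (Section 5).

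Section 2 fixes notation. Section 3 defines the problem and gives the lower bounds, and Section 4 proves the upper bounds. Section 5 treats the other settings, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Hypergraphs and Decompositions

A hypergraph $H$ is a finite set of non-empty finite sets, its *edges*. For $F\subseteq H$, let $V(F)$ be the union of the edges in $F$. We regard $F$ as a hypergraph on $V(F)$. We write $H-e$ for $H\setminus\{e\}$ and $[n]$ for $\{1,\dots,n\}$. A set $S$ of edges *covers* each subset of $V(S)$.

A *tree decomposition* of $H$ is a tree $T$ with *bags* $B_u\subseteq V(H)$ such that

1. every edge is contained in a bag, and
2. the nodes whose bags contain a given vertex form a subtree (the *connectedness condition*).

A *GHD* also specifies, for each node $u$, a set $\lambda_u\subseteq H$ that covers $B_u$. Its *width* is $\max_u|\lambda_u|$, and $\mathrm{ghw}(H)$ is the least width of a GHD of $H$. Empty bags and covers are allowed, and $\mathrm{ghw}(\emptyset)=0$. In a rooted tree, $T_u$ is the subtree rooted at $u$.

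### 2.2 Certificates of Large Width

A set $C\subseteq V(F)$ is *connected* if any two of its vertices are joined by a sequence of vertices of $C$ in which consecutive vertices share an edge of $F$. Our lower bounds use the standard bramble argument; see [1].

**Lemma 2.1.** *Suppose that for every $S\subseteq F$ with $|S|<w$ we are given a non-empty connected set $C_S\subseteq V(F)\setminus V(S)$, and that any two of these sets are met by a common edge of $F$. Then every tree decomposition of $F$ has a bag that meets all $C_S$. In particular, $\mathrm{ghw}(F)\ge w$.*

*Proof.* The nodes whose bags meet $C_S$ form a subtree, and any two of these subtrees intersect. By the Helly property of subtrees, they have a common node $u$. No $S$ with $|S|<w$ covers $B_u$, since $B_u$ meets $C_S$. ∎

By the same Helly argument, a set of pairwise adjacent vertices lies in one bag. Hence the complete graph on $n$ vertices has ghw $\lceil n/2\rceil$.

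## 3 The Insertion Order Problem

### 3.1 Incremental Width

**Definition 3.1.** The *incremental width* of a non-empty hypergraph $H$ is
$$\mathrm{inc}(H)=\min_{(e_1,\dots,e_m)}\ \max_{i\le m}\ \mathrm{ghw}(\{e_1,\dots,e_i\}),$$
where the minimum is over all orders of the edges of $H$. Let $f(k)$ be the supremum of $\mathrm{inc}(H)$ over all $H$ with $\mathrm{ghw}(H)\le k$.

Thus $\mathrm{inc}(H)$ is the least peak width of a sequence of AddConstr modifications that builds $H$ from nothing. Read backwards, such a sequence dismantles $H$ by DelConstr modifications.

### 3.2 Hypergraphs from Layouts

To build hard instances, we first prescribe the covers of a path decomposition and the location of each edge. We then create every vertex that is consistent with these choices.

**Definition 3.2.** Let $k,N\ge2$. A *layout* is a set $E$, partitioned into *blocks* $\Lambda_1,\dots,\Lambda_N$ of size $k$, together with a map $h\colon E\to[N]$. We call $h(e)$ the *home* of $e$. A non-empty set $D\subseteq E$ is *admissible* if
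$$D\cap\Lambda_j\neq\emptyset\quad\text{whenever}\quad \min h(D)\le j\le\max h(D).$$
The *hypergraph of the layout* has the admissible sets as its vertices. For each $e\in E$, it has the edge $\{D\text{ admissible}: e\in D\}$.

The sets $E$ and $E\setminus\{e\}$ are admissible, so these edges are non-empty and distinct. We identify them with the elements of $E$.

**Lemma 3.3.** *The hypergraph of a layout has ghw exactly $k$.*

*Proof.* On the path $1,\dots,N$, let $B_j$ consist of the admissible $D$ with $\min h(D)\le j\le\max h(D)$. The connectedness condition holds, the edge $e$ lies in $B_{h(e)}$, and $\Lambda_j$ covers $B_j$.

Conversely, if $|S|<k$, then $E\setminus S$ is admissible and is not covered by $S$. Any two such sets intersect because $|E|\ge2k$. Apply Lemma 2.1 with $C_S=\{E\setminus S\}$. ∎

For $1\le p\le k$, call a layout *$p$-balanced* if every $\Lambda_j$ has at least $p$ edges with home $\le j$ and at least $p$ edges with home $\ge j$. An index $i$ is *complete* for $F\subseteq E$ if $\Lambda_i\subseteq F$. The next lemma says that edges homed between complete indices are expensive.

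**Lemma 3.4.** *Consider a $p$-balanced layout, a set $F\subseteq E$, and a non-empty interval $[x,y]\subseteq[N]$ that contains no complete index. Suppose that*

- *(A) at least $2(k+p)-1$ edges of $F$ have home $\ge x$, and at least $2(k+p)-1$ have home $\le y$;*
- *(B) for all complete $i<x$ and $i'>y$, at least $2p-1$ edges of $F\setminus(\Lambda_i\cup\Lambda_{i'})$ have their home strictly between $i$ and $i'$.*

*Then $\mathrm{ghw}(F)\ge k+p$.*

*Proof.* Let $S\subseteq F$ with $|S|\le k+p-1$. Since $|S|<2k$, the set $S$ contains at most one block. The index of such a block is complete and so lies outside $[x,y]$. Define
$$
D_S=\begin{cases}
\{e\in E\setminus S: h(e)>i\}&\text{if }\Lambda_i\subseteq S,\ i<x\quad\text{(right type)},\\
\{e\in E\setminus S: h(e)<i\}&\text{if }\Lambda_i\subseteq S,\ i>y\quad\text{(left type)},\\
E\setminus S&\text{if $S$ contains no block.}
\end{cases}
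$$

We claim that $D_S\cap D_{S'}\cap F\ne\emptyset$ for all $S,S'$, including $S=S'$. Suppose one set is of right type and the other of left type, with blocks $\Lambda_i$ and $\Lambda_{i'}$. Then $S\cup S'$ has at most $2p-2$ edges outside these blocks, and (B) gives the claim. Otherwise, both sets contain all edges outside $S\cup S'$ with home $\ge x$, or both contain all such edges with home $\le y$. Since $|S\cup S'|\le2(k+p)-2$, condition (A) gives the claim.

Next, each $D_S$ is admissible. This is clear if $S$ contains no block. Let $D_S$ be of right type and let $j>i$. The block $\Lambda_j$ has at least $p$ edges with home $\ge j$, while $S$ has at most $p-1$ edges outside $\Lambda_i$. So $D_S$ meets $\Lambda_j$. The left type is symmetric.

Thus $D_S$ is a vertex in $V(F)\setminus V(S)$, and any two of these vertices share an edge of $F$. Apply Lemma 2.1 with $C_S=\{D_S\}$. ∎

### 3.3 Overshoot Is Unavoidable

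If every edge of $\Lambda_j$ has home $j$, then Lemma 3.4 makes deletions in the middle of the path expensive. However, that hypergraph can still be dismantled from either end at width $k$. We prevent this by moving the homes of some edges to the two ends.

**Theorem 3.5.** *For every $k\ge2$ there is a hypergraph $H$ with $k(16k+5)$ edges such that $\mathrm{ghw}(H)=k$ and $\mathrm{ghw}(H-e)\ge\lfloor3k/2\rfloor$ for every $e\in H$.*

*Proof.* Let $N=16k+5$ and $p=\lfloor k/2\rfloor$. For odd $j$, give every edge of $\Lambda_j$ the home $j$. For even $j$, call $p$ edges of $\Lambda_j$ *rightward* and give them the home $\min(j+2,N)$. Call the other $k-p$ edges *leftward* and give them the home $\max(j-2,1)$.

Each of the $8k$ indices $4,6,\dots,N-3$ is now the home of $k$ edges, including edges of both kinds. Split these indices into four groups of size $2k$, and move one edge away from each index:

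- in the first group, move a leftward edge to the home $1$;
- in the second, move a leftward edge to the home $2$;
- in the third, move a rightward edge to the home $N-1$;
- in the fourth, move a rightward edge to the home $N$.

Leftward and rightward edges are still homed strictly to the left and to the right of their blocks, respectively. So the layout is $p$-balanced. Every even index $j$ is the home of at least $k-1$ edges, all from even blocks other than $\Lambda_j$. Each of $1$ and $N$ is the home of at least $3k$ edges.

Let $H$ be the hypergraph of this layout. It has width $k$ by Lemma 3.3. For $e\in\Lambda_u$, we apply Lemma 3.4 to $F=H-e$ and $x=y=u$. Condition (A) holds because $3k-1\ge2(k+p)-1$. For (B), let $i<u<i'$. It suffices to find $k-1\ge 2p-1$ suitable edges.

- If $u$ is odd, take $\Lambda_u\setminus\{e\}$.
- If $u$ is even and $(i,i')=(u-1,u+1)$, take the edges with home $u$.
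- Otherwise, one of the odd indices $u\pm1$ lies strictly between $i$ and $i'$. Take its block.

Hence $\mathrm{ghw}(H-e)\ge k+p=\lfloor3k/2\rfloor$. ∎

Every non-empty sequence of AddConstr modifications that ends in this $H$ overshoots, wherever it starts. For comparison, 99.48% of the random deletions reported in [6] did not increase the width.

The theorem examines only the last insertion. Examining the whole sequence gives more.

**Theorem 3.6.** $\displaystyle\liminf_{k\to\infty}\frac{f(k)}k\ \ge\ 1+\frac1{1+\ln2}\ >\ 1.59.$

*Proof idea.* Each block keeps $p$ edges at its own index and spreads the others evenly over all indices. The complete indices cut $[N]$ into intervals, and by Lemma 3.4 an interval must be cut again before it receives too many edges. But cuts added one at a time cannot remain evenly spaced, as de Bruijn and Erdős showed [4]. Appendix A gives the full proof. ∎

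## 4 A Framework for Bounded Overshoot

We now dismantle a hypergraph while keeping a shrinking set of nodes of its GHD intact. The parts between these nodes are replaced by two bags each. The point is to choose the intact nodes so that two bags always suffice.

### 4.1 Skeletons and Patches

Fix a non-empty $H$ and a GHD of width at most $k$ with tree $T$. For each edge $e$, choose a node whose bag contains $e$, and call it the *home* of $e$. Attach a new root $r$ with $B_r=\lambda_r=\emptyset$. The connectedness condition gives:

> (P) For every node $u$ and edge $e$, the set $e\cap B_u$ lies in every bag on the path from $u$ to the home of $e$.

We may also assume:

> (N) For every $u\neq r$, some edge of $\lambda_u$ has its home in $T_u$.

Indeed, if $u$ violates (N), then by (P) its bag is contained in the bag of its parent. Contract $u$ into the parent, keep the parent's labels, and move the homes at $u$ to the parent. Repeating this step establishes (N).

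**Definition 4.1.** A *skeleton* is a set $U$ of nodes that contains $r$ and is closed under lowest common ancestors. Its *regions* are the components of $T-U$. We put $\lambda(U)=\bigcup_{u\in U}\lambda_u$.

Closure under lowest common ancestors is a standard way to give each component at most two neighbors; see, e.g., [5]. A region $Q$ has an *upper neighbor* $a\in U$, the parent of its top node. It has at most one *lower neighbor* $b\in U$, a node whose parent is in $Q$, because two such nodes would have their lowest common ancestor in $Q$.

Call $Q$ *inner* if $b$ exists and *pendant* otherwise. In the pendant case we read $B_b$ and $\lambda_b$ as empty. Put
$$W_Q=B_a\cup B_b\cup\bigcup_{q\in Q}B_q .$$
For $F\subseteq H$ and any set $X$ of nodes, let $F_X$ be the set of edges of $F$ with home in $X$.

**Definition 4.2.** Let $\lambda(U)\subseteq F\subseteq H$. A *$w$-patch* of a region $Q$ for $F$ is a tree with bags contained in $W_Q$ such that

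- the connectedness condition holds;
- each of $B_a$, $B_b$, and the edges of $F_Q$ is contained in some bag;
- each bag is covered by at most $w$ edges of $F$.

The requirements on $B_a$ and $B_b$ are bag constraints in the sense of [6]. The next lemma is a version of the subtree replacement argument of that paper, applied to all regions at once.

**Lemma 4.3.** *Let $U$ be a skeleton, $\lambda(U)\subseteq F\subseteq H$, and $w\ge k$. If every region has a $w$-patch for $F$, then $\mathrm{ghw}(F)\le w$.*

*Proof.* Keep the nodes of $U$, their labels, and the tree edges between them. Replace each region by its patch. Join $a$ to a patch node whose bag contains $B_a$, and do the same for $b$ if it exists. The result is a tree in which every edge of $F$ lies in a bag and every bag is covered by at most $w$ edges of $F$.

It remains to check connectedness for a vertex $v$. If $v$ is in no bag of $U$, then it belongs to $W_Q$ for only one region $Q$, so it occurs only in that patch.

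Otherwise, $v\in W_Q$ implies $v\in B_a\cup B_b$. So every occurrence of $v$ in a patch is connected to an occurrence in $U$. Any two occurrences in $U$ were joined in $T$ by a path of bags containing $v$. Whenever this path crosses a region, we have $v\in B_a\cap B_b$, and the patch supplies a replacement path. ∎

**Lemma 4.4.** *Let $\lambda(U)\subseteq F\subseteq H$ and $w\ge k$. A region $Q$ has a $w$-patch with two bags if*
$$|F_Q\setminus\lambda_a|\le\begin{cases}2w-2k&\text{for inner }Q,\\ 2w-k&\text{for pendant }Q.\end{cases}$$

*Proof.* Split $F_Q\setminus\lambda_a$ into sets $X$ and $Y$ with $|\lambda_a\cup X|\le w$ and $|\lambda_b\cup Y|\le w$. Take two adjacent nodes with bags $V(\lambda_a\cup X)\cap W_Q$ and $V(\lambda_b\cup Y)\cap W_Q$. A tree with two nodes always satisfies the connectedness condition. ∎

### 4.2 Deleting One Constraint

These two lemmas already show that Theorem 3.5 is optimal.

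**Theorem 4.5.** *Every non-empty hypergraph $H$ with $\mathrm{ghw}(H)\le k$ has an edge $e$ with $\mathrm{ghw}(H-e)\le\lfloor3k/2\rfloor$.*

*Proof.* Process the nodes other than $r$ bottom-up, marking some of them. On reaching $u$, let $P_u$ be the component containing $u$ after the marked nodes are removed from $T_u$. Let $d_u$ be the number of marked nodes whose parent is in $P_u$, and let $t_u=|H_{P_u}|$. Mark $u$ if
$$d_u=0\text{ and }t_u\ge2k,\qquad\text{or}\qquad d_u=1\text{ and }t_u\ge k,\qquad\text{or}\qquad d_u\ge2 .$$
Let $U$ consist of $r$ and the marked nodes. By the third rule, $U$ is a skeleton.

Each region equals $P_u$ for its unmarked top node $u$. Thus an inner region is home to at most $k-1$ edges, and a pendant region to at most $2k-1$. For $w=\lfloor3k/2\rfloor$ we have $2w\ge3k-1$. By Lemmas 4.3 and 4.4, every $F$ with $\lambda(U)\subseteq F\subseteq H$ has ghw at most $w$.

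It remains to find an edge outside $\lambda(U)$. If no node is marked, then $\lambda(U)$ is empty. Otherwise let $n_0,n_1,n_2$ count the nodes marked by the three rules. Under the ancestor relation, the marked nodes form a forest in which $u$ has $d_u$ children. Hence $n_2<n_0$. The sets $P_u$ of marked nodes are disjoint, so
$$|H|\ge2kn_0+kn_1>k(n_0+n_1+n_2)\ge|\lambda(U)|.\qquad ∎$$

### 4.3 Deleting All Constraints

Iterating Theorem 4.5 would multiply the bound by $3/2$ at each step. Instead, we keep the original GHD and shrink one skeleton node by node. The moves are the rake and compress operations of tree contraction [13], and a counting argument chooses their order.

For a region $Q$ with top node $c$ and upper neighbor $a$, put $\gamma(Q)=1$ if some edge of $\lambda_a$ has its home in $T_c$. Put $\gamma(Q)=0$ otherwise. Call $Q$ *light* for $F$ if
$$|F_Q|\le\begin{cases}2k-2+\gamma(Q)&\text{for inner }Q,\\ 3k-2+\gamma(Q)&\text{for pendant }Q.\end{cases}$$
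A light region stays light when $F$ shrinks.

**Lemma 4.6.** *Let $\lambda(U)\subseteq F\subseteq H$. Every region of $U$ that is light for $F$ has a $(2k-1)$-patch with two bags.*

*Proof.* If $\gamma(Q)=0$, or some edge of $\lambda_a$ has its home in $Q$, then Lemma 4.4 applies with $w=2k-1$.

Otherwise $Q$ is inner and some $z\in\lambda_a$ has its home in $T_b$. By (P), we have $z\cap B_a\subseteq B_b$. So $(\lambda_a\setminus\{z\})\cup\lambda_b$ covers $B_a\cup B_b$. Since also $|F_Q|\le2k-1$, the bags $B_a\cup B_b$ and $V(F_Q)$ form the required patch. ∎

The next lemma breaks the circularity described in the introduction. A skeleton needs at most $k$ edges per node, and these are too few to obstruct every removal, wherever their homes are.

**Lemma 4.7.** *Let $U\neq\{r\}$ be a skeleton and $F=\lambda(U)$. There is a node $u\in U\setminus\{r\}$ such that $U\setminus\{u\}$ is a skeleton and its region containing $u$ is light for $F$.*

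*Proof.* Let $R$ be the tree on $U$ in which the parent of a node is its nearest proper ancestor in $U$. Call $u\neq r$ a *tip* if it has no child in $R$, and a *link* if it has exactly one. All other nodes of $U$, including $r$, are *hubs*. The nodes with at least two children are fewer than the tips, so
$$\#\text{hubs}\le\#\text{tips}.\tag{1}$$

Removing a tip or a link $u$ leaves a skeleton. Its region $Q_u$ containing $u$ consists of $u$ and the regions of $U$ adjacent to $u$. This region is pendant if $u$ is a tip and inner if $u$ is a link. Suppose that no $Q_u$ is light. Then
$$|F_{Q_u}|\ge\begin{cases}2k-1+\gamma(Q_u)\ \ge\ k&\text{for a link }u,\\ 3k-1+\gamma(Q_u)\ \ge\ 2k&\text{for a tip }u.\end{cases}\tag{2}$$

Suppose further that the parent $a$ of $u$ in $R$ is a link. Let $A_a$ consist of $a$ and the pendant regions of $U$ with upper neighbor $a$. Then $T_a$ is the disjoint union of $A_a$ and $T_c$, where $c$ is the top node of $Q_u$. By (N), some edge of $\lambda_a\subseteq F$ has its home in $T_a$. So $\gamma(Q_u)=1$ or $F_{A_a}\ne\emptyset$, and (2) yields
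$$|F_{Q_u\cup A_a}|\ge\begin{cases}2k&\text{for a link }u,\\ 3k&\text{for a tip }u.\end{cases}\tag{3}$$

Deleting the hubs from $R$ leaves disjoint downward paths. Starting at its lower end, cut each path into pairs consisting of a node $u$ and its parent $a$. A single node may remain at the top. In each pair, $a$ is a link. Assign the territory $Q_u\cup A_a$ to a pair and the territory $Q_u$ to a single node $u$.

These territories are disjoint. A pair receives its two nodes and exactly the regions of $U$ whose upper neighbor is one of them. A single node $u$ receives itself, the regions with upper neighbor $u$, and possibly the region with lower neighbor $u$. The upper neighbor of this last region is a hub, so no other territory contains it.

By (2) and (3), each territory is home to at least $k$ edges of $F$ for each of its links, plus $2k$ for its tip if it has one. Together with (1), this gives
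$$|F|\ge k\cdot\#\text{links}+2k\cdot\#\text{tips}\ge k|U|.$$
But $\lambda_r=\emptyset$ implies $|F|\le k(|U|-1)$, a contradiction. ∎

**Theorem 4.8.** *Given a non-empty hypergraph $H$ and a GHD of width $k$, one can compute in polynomial time an order of the edges of $H$ and a GHD of width at most $2k-1$ for each prefix.*

*Proof.* Let $U_0$ be the set of all nodes of $T$. Repeated use of Lemma 4.7 gives skeletons $U_0\supset U_1\supset\dots\supset U_s=\{r\}$. Put $L_{-1}=H$ and $L_i=\lambda(U_i)$, so that
$$H=L_{-1}\supseteq L_0\supseteq\dots\supseteq L_s=\emptyset .$$

We claim that every region of $U_i$ is light for $L_{i-1}$. The skeleton $U_0$ has no regions. For $i\ge1$, the new region is light by Lemma 4.7. Every other region of $U_i$ is a region of $U_{i-1}$ with the same neighbors, and it stays light because $L_{i-1}\subseteq L_{i-2}$.

Order the edges so that every $L_i$ is a prefix. Each prefix $F$ satisfies $L_i\subseteq F\subseteq L_{i-1}$ for some $i\ge0$. All regions of $U_i$ are then light for $F$, and Lemmas 4.6 and 4.3 give a GHD of $F$ of width at most $2k-1$.

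The node of Lemma 4.7 is found by trying all candidates, and the patches are explicit. The running time is therefore polynomial, even when $k$ is part of the input. ∎

**Corollary 4.9.** *For all $k\ge1$, we have $\lfloor3k/2\rfloor\le f(k)\le2k-1$. In particular, $f(1)=1$ and $f(2)=3$.*

In database terms, every conjunctive query of ghw $k$ has a left-deep join order, possibly with Cartesian products, whose intermediate subqueries all have ghw less than $2k$.

## 5 Other Modifications and Widths

Deleting vertices never increases ghw, so a batch of vertex insertions or a batch of vertex deletions never overshoots. We now consider the remaining modifications of [6], and then fractional width.

### 5.1 Starting from a Non-Empty CSP

The order constructed above also works, with a larger constant, when some constraints are present from the start. It need not be adapted to those constraints.

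**Theorem 5.1.** *Let $F$ be a prefix of the order of Theorem 4.8. For every $G\subseteq H$,*
$$\mathrm{ghw}(G\cup F)\le\mathrm{ghw}(G)+4k-2 .$$

*Proof.* Take the skeleton used for $F$ in Theorem 4.8. For each region $Q$, let $Z_Q$ be the union of the two bags of its patch. This set is covered by at most $4k-2$ edges of $F$. In an optimal GHD of $G$, replace each bag $B$ by $(B\cap W_Q)\cup Z_Q$. The result is a $(\mathrm{ghw}(G)+4k-2)$-patch of $Q$ for $G\cup F$. Apply Lemma 4.3. ∎

Thus any batch of insertions can be ordered so that the peak width is linear in the initial and final widths. By reversal, so can any batch of deletions. Mixed batches behave differently.

**Proposition 5.2.** *For every $t\ge2$ there are acyclic hypergraphs $H,H'$ with $|H\setminus H'|=|H'\setminus H|=t$ such that every order of these $t$ deletions and $t$ insertions passes through ghw at least $t$.*

*Proof.* Take disjoint sets $K_{ij}$ of size $2t$ for $i,j\in[t]$, and let $G$ consist of all two-element subsets of each $K_{ij}$. Call $\bigcup_jK_{ij}$ *row* $i$ and $\bigcup_iK_{ij}$ *column* $j$, and call both *lines*. Let $H$ be $G$ with all rows, and let $H'$ be $G$ with all columns. Both are acyclic.

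If row $i$ and column $j$ are ever absent together, then $K_{ij}$ is a clique that needs $t$ covering edges. Otherwise all insertions precede all deletions, and $H\cup H'$ occurs.

We apply Lemma 2.1 to $H\cup H'$. Given $S$ with $|S|<t$, replace each binary edge in $S$ by the row containing it. Let $C_S$ be the union of the $K_{ij}$ whose row and column are both outside the resulting set. Then $C_S$ is non-empty, connected, and disjoint from $V(S)$. It meets more than $t$ of the $2t$ lines, so any two such sets meet a common line. ∎

### 5.2 Equalities

An AddEq modification merges a set of vertices into one vertex. For a batch of these, the worst case can be determined exactly. By reversal, the same holds for the inverse splitting operations.

**Proposition 5.3.** *Let $H'$ arise from $H$ by merging each of several disjoint vertex sets, and let $j=\mathrm{ghw}(H)$ and $k=\mathrm{ghw}(H')$. The sets can be merged, one whole set at a time, so that ghw never exceeds $j+k$. For all $j,k\ge1$, this bound is best possible.*

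*Proof.* Treat the remaining vertices as singleton sets, and let $\pi\colon V(H)\to V(H')$ be the quotient map. Root an optimal GHD of $H'$, with tree $T$. Let $\mathrm{top}(v)$ be the highest node whose bag contains $v$. Merge the sets $\pi^{-1}(v)$ according to the position of $\mathrm{top}(v)$ in a preorder of $T$.

Consider an intermediate stage, at which the merged sets correspond to $M\subsetneq V(H')$. Let $u$ be the top node of the next set, and let $A$ be the set of nodes before $u$ in the preorder. The bags of $A$ are contained in $M$, and we keep them.

Each component of $T-A$ is a subtree $T_c$. Put
$$Y_c=\{x\in V(H):\pi(x)\notin M,\ \mathrm{top}(\pi(x))\in T_c\}.$$
Replace $T_c$ by a copy of an optimal GHD of $H$ in which each bag $B$ becomes $(B\cap Y_c)\cup(B_c\cap M)$. Each new bag is covered by at most $j+k$ current edges.

A vertex of $M$ that occurs in $T_c$ lies in $B_c$, since its top node does not come after $u$. Every other vertex of $H'$ that occurs in $T_c$ has its preimage in $Y_c$. Hence all current edges are contained in bags. The sets $Y_c$ are disjoint, so connectedness is preserved.

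For tightness, take disjoint complete graphs $X_1,\dots,X_{2k}$ on $2j$ vertices each. For each $x\in X_v$ and each $w\ne v$, attach a pendant vertex $(x,w)$ to $x$. This graph has ghw $j$. For each $w$, merge $X_w$ with all vertices $(x,w)$. The result is the complete graph on $2k$ vertices with additional singleton edges, which has ghw $k$.

Just before the last set $v$ is merged, $X_v$ and the merged vertices form a clique of size $2j+2k-1$. All edges have size at most two, so the width is at least $j+k$. ∎

### 5.3 Fractional Hypertree Width

A *fractional cover* of a bag assigns non-negative weights to edges so that each vertex of the bag receives total weight at least 1. Measuring each bag by the least total weight of such a cover defines *fractional hypertree width* (fhw) [10]. Lemma 4.7 depends on each cover using few edges, and fractional covers need not do so. An example of Grohe and Marx [10] shows that the conclusion fails as well.

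**Proposition 5.4.** *Every non-empty hypergraph $H$ with $n$ vertices has an edge order whose prefixes have fhw at most $2(1+\ln n)\,\mathrm{fhw}(H)$. For infinitely many $n$, some $H$ with $n$ vertices and $\mathrm{fhw}(H)\le2$ has a prefix of fhw at least $\frac18\log_2n$ in every order.*

*Proof.* Lovász's bound on integral and fractional covers [12] gives $\mathrm{ghw}(H)\le(1+\ln n)\,\mathrm{fhw}(H)$. Theorem 4.8 then yields the first claim.

For the second, let $d\ge2$. Take as vertices the $d$-element subsets of $[2d]$, so that $n\le4^d$. For $i\in[2d]$, let the edge $e_i$ consist of the subsets containing $i$. Weight $1/d$ on each edge covers all vertices, so $\mathrm{fhw}(H)\le2$.

Let $F=\{e_i:i\in J\}$ be the prefix with $d$ edges. For distinct $i,j\in J$, choose a vertex $v_{ij}$ with $v_{ij}\cap J=\{i,j\}$. For $S\subseteq F$ with $|S|<d/2$, put $C_S=\{v_{ij}:e_i,e_j\notin S\}$. This set is non-empty and connected, and it meets more than half of the edges of $F$. By Lemma 2.1, every tree decomposition of $F$ has a bag $B$ that meets all $C_S$.

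The graph on $J$ with edge set $\{ij:v_{ij}\in B\}$ therefore has no vertex cover of size less than $d/2$. So it has a matching of size at least $d/4$. No edge of $F$ contains two of the corresponding vertices $v_{ij}$. Hence every fractional cover of $B$ has weight at least $d/4\ge\frac18\log_2n$. ∎

## 6 Conclusion and Future Work

Acyclic hypergraphs can be built edge by edge without becoming cyclic. At every larger width the corresponding statement is false, but it holds up to a factor of less than two.

We determined the exact worst-case cost of the best single deletion for all $k$, and of the best whole sequence for $k\le2$. We did not determine $f(k)$ for $k\ge3$. The first open case is whether $f(3)$ is 4 or 5, and asymptotically $f(k)/k$ lies between $1.59$ and $2$.

Theorem 3.5 still applies if constraints of $H$ may be withdrawn and reinserted, but the proof of Theorem 3.6 does not. It would be interesting to know whether such backtracking lowers the peak width. Our hard instances also have large edge intersections, so better bounds may hold under the bounded intersection property of [7]. Finally, we leave open the complexity of deciding whether $\mathrm{inc}(H)=\mathrm{ghw}(H)$ when an optimal GHD is given.

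## References

1. I. Adler, G. Gottlob, and M. Grohe. Hypertree width and related hypergraph invariants. *European J. Combin.* 28(8), 2007.
2. F. N. Afrati. Safe subjoins in acyclic joins. arXiv:2208.09671, 2022.
3. C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *J. ACM* 30(3), 1983.
4. N. G. de Bruijn and P. Erdős. Sequences of points on a circle. *Indag. Math.* 11, 1949.
5. F. V. Fomin, D. Lokshtanov, N. Misra, and S. Saurabh. Planar $\mathcal F$-deletion: Approximation, kernelization and optimal FPT algorithms. *FOCS*, 2012.
6. G. Gottlob, M. Lanzinger, D. M. Longo, and C. Okulmus. Incremental updates of generalized hypertree decompositions. arXiv:2209.10375, 2022.
7. G. Gottlob, M. Lanzinger, R. Pichler, and I. Razgon. Complexity analysis of generalized and fractional hypertree decompositions. *J. ACM* 68(5), 2021.
8. G. Gottlob, N. Leone, and F. Scarcello. Hypertree decompositions and tractable queries. *J. Comput. Syst. Sci.* 64(3), 2002.
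9. G. Gottlob and R. Pichler. Hypergraphs in model checking: Acyclicity and hypertree-width versus clique-width. *SIAM J. Comput.* 33(2), 2004.
10. M. Grohe and D. Marx. Constraint solving via fractional edge covers. *ACM Trans. Algorithms* 11(1), 2014.
11. T. Korhonen. Dynamic treewidth in logarithmic time. arXiv:2504.02790, 2025.
12. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13(4), 1975.
13. G. L. Miller and J. H. Reif. Parallel tree contraction and its application. *FOCS*, 1985.

## A Proof of Theorem 3.6

### A.1 The Layout

Fix $0<\beta<1/(1+\ln2)$. Then $\beta\ln2<1-\beta$ and $\beta<3/5$. The sums
$$\sigma_n=\sum_{s=1}^{n+1}\frac1{n+s-3}$$
tend to $\ln2$. So we can fix $n\ge22$ with
$$\beta\sigma_n<(1-\beta)(1-21/n).\tag{4}$$

Put $N=n^2$. For all large $k$ there is an integer $p\ge1$ with $\beta k-N<p\le\beta k$ such that $q=(k-p)/N$ is a positive integer. Note that $Nq\ge(1-\beta)k\ge2k/5$.

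In each block $\Lambda_j$, give $p$ edges the home $j$. Distribute the other $Nq$ edges evenly, with $q$ at each index of $[N]$. This layout is $p$-balanced, and its hypergraph $H$ has ghw $k$ by Lemma 3.3. We show that $\mathrm{inc}(H)\ge k+p$.

### A.2 Every Order Has a Wide Prefix

Suppose that in some order all prefixes have ghw less than $k+p$. Since the blocks are disjoint, indices become complete one at a time. When exactly $n$ are complete, the others form maximal intervals $J_1,\dots,J_\ell$ with $\ell\le n+1$. Number these intervals in the order in which they first acquire a complete index.

Let $u_s$ be the first index of $J_s$ to become complete, and let $F_s$ be the prefix just before the last edge of $\Lambda_{u_s}$ is inserted. At least $n+s-1$ indices are complete for $F_s$, and none of them lies in $J_s$.

Call $J_s=[x,y]$ *central* if $x\le N-10n$ and $y>10n$. Every other interval lies among the first $10n$ or the last $10n$ indices. So the central intervals have total length at least $N-21n$.

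Let $J_s=[x,y]$ be central. The complete blocks give $F_s$ at least
$$n\cdot q\cdot10n=10Nq\ge4k$$
edges with home $\ge x$, and at least as many with home $\le y$. Thus condition (A) of Lemma 3.4 holds. Since $\mathrm{ghw}(F_s)<k+p$, condition (B) fails for some complete $i<x$ and $i'>y$.

At least $n+s-3$ complete blocks differ from $\Lambda_i$ and $\Lambda_{i'}$, and each has $q|J_s|$ edges with home in $J_s$. In addition, $F_s$ contains at least $p+q-1\ge p$ edges of $\Lambda_{u_s}$ with home $u_s$. The failure of (B) therefore implies
$$(n+s-3)\,q\,|J_s|<p .$$

We now sum over the central intervals, as in the argument of de Bruijn and Erdős [4]:
$$(1-\beta)k\,(1-21/n)\ \le\ q(N-21n)\ <\ p\,\sigma_n\ \le\ \beta k\,\sigma_n .$$
This contradicts (4).

Hence $f(k)\ge k+p>(1+\beta)k-N$ for all large $k$. Since $N$ does not depend on $k$, and $\beta<1/(1+\ln2)$ was arbitrary, the theorem follows. ∎
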